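# Convergence and oscillation of iterated multiplicative bias correction for multivariate bounded data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiplicative bias correction of Jones, Linton and Nielsen can be applied to its own output. We ask whether the correction factors converge when this is repeated indefinitely with an asymmetric product kernel, the sample and the bandwidths being fixed. For Log Normal and Birnbaum Saunders kernels they converge for every sample in every dimension. For Gamma, Modified Gamma, Nakagami, Inverse Gaussian and (with one small bandwidth) Beta kernels, convergence can fail in every dimension $d\ge2$: on an open set the estimate alternates forever between exponentially small and exponentially large values. For these five kernels, suitable bivariate samples even turn the iteration into an arbitrarily accurate Euler scheme for any given Lotka–Volterra system. With the two Gamma kernels, independent Gamma or Weibull marginals and bandwidths of order $n^{-\gamma}$, for $\gamma$ in an explicit range, the oscillation occurs with probability tending to one.

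*Keywords:* Asymmetric kernels, Iterated bias correction, Lotka–Volterra systems, Multivariate density estimation

## 1. Introduction

The multiplicative bias correction ("MBC") of Jones et al. (1995, "JLN") multiplies a pilot estimator by a kernel estimate of the ratio of the density to the pilot. Hirukawa (2010) and Hirukawa and Sakudo (2014) combined it with univariate asymmetric kernels. Funke and Kawka (2014) introduced the multivariate version based on product kernels, and Igarashi and Kakizawa (2020) revisited its asymptotic theory.

Table 1 lists the Gamma ("G"), Modified Gamma ("MG"), Nakagami ("NM"), Inverse Gaussian ("IG"), Beta ("B"), Log Normal ("LN") and Birnbaum Saunders ("BS") kernels. Funke and Kawka also consider the Reciprocal Inverse Gaussian kernel. We omit it, since its parametrization requires $x>h$.

**Table 1.** Univariate kernels. Here $\rho=x/h$ for $x\ge2h$ and $\rho=1+x^2/(4h^2)$ otherwise.

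| $m$ | $K_{m,h,x}(z)$ |
|---|---|
| G | Gamma density with shape $x/h+1$ and scale $h$ |
| MG | Gamma density with shape $\rho$ and scale $h$ |
| NM | $2z^{\rho-1}e^{-(z/s)^2}/(s^\rho\Gamma(\rho/2))$, where $s=h\rho\,\Gamma(\rho/2)/\Gamma((\rho+1)/2)$ |
| IG | $(2\pi hz^3)^{-1/2}\exp(-(z-x)^2/(2hx^2z))$ |
| B | Beta density with parameters $x/h+1$ and $(1-x)/h+1$ |
| LN | $z^{-1}(2\pi h)^{-1/2}\exp(-(\log z-\log x)^2/(2h))$ |
| BS | $z^{-1}(8\pi h)^{-1/2}(\sqrt{x/z}+\sqrt{z/x})\exp(-(z-x)^2/(2hxz))$ |

For a single correction, all these kernels give the same interior rate of convergence. The corrected estimator is positive, so it can serve as the next pilot. Does the correction settle down when it is repeated, and does the answer depend on the kernel?

The idea of repetition is not new. Jones et al. (1999) correct an already corrected estimator, and the boosting algorithm of Di Marzio and Taylor (2004) is closely linked to the JLN step. For the additive correction of regression smoothers, Cornillon et al. (2011) show that stability is governed by positive definiteness of the kernel.

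The multiplicative scheme is nonlinear. It acts on a vector of weights by $w_i\mapsto w_i/(Aw)_i$, where $A$ is the kernel matrix. This map occurs in deconvolution (Gold, 1964) and is related to the competition model of Leslie and Gower (1958). Its convergence is known in the symmetric positive semidefinite case (De Pierro, 1987). Competition models with freely chosen interactions can cycle (May and Leonard, 1975) and imitate general dynamics (Smale, 1976; Andrade et al., 2021). In our problem the interactions are not free, since a bivariate sample fixes $n^2$ entries through $2n$ coordinates. We know of no earlier study of this limit for asymmetric kernels.

We show that for $d\ge2$ the seven kernels split into two groups. With LN and BS the correction always converges. With the other five it can imitate every Lotka–Volterra system. For G and MG this happens with high probability in large samples from ordinary densities.

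Section 2 defines the iteration and gives the results for fixed bandwidths. Section 3 treats shrinking bandwidths, and Section 4 lists open cases. The proofs are collected in the Appendix.

## 2. Iterated MBC estimation

### 2.1. Definition of the iterated JLN estimator

Let $D=(0,\infty)^d$, or $D=(0,1)^d$ for the B kernel. Let $X_1,\dots,X_n\in D$ be the sample and put $K_x(z):=\prod_{j=1}^dK_{m,h_j,x_j}(z_j)$. Starting from a positive constant $\hat f_0$, define
$$
w_i^k:=\frac1{n\hat f_k(X_i)},\qquad \hat\alpha_k(x):=\sum_{i=1}^nK_x(X_i)\,w_i^k,\qquad \hat f_{k+1}:=\hat f_k\,\hat\alpha_k .
$$
The value of $\hat f_0$ does not affect $\hat f_k$ for $k\ge1$. The function $\hat f_1$ is the classical product kernel estimator, and $\hat f_2$ is the multivariate JLN estimator of Funke and Kawka. The weights satisfy
$$
w_i^{k+1}=w_i^k/\hat\alpha_k(X_i)\le 1/K_{X_i}(X_i).\tag{2.1}
$$
In probabilistic statements the observations are independent with density $f$.

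### 2.2. Convergence and oscillation

For the LN and BS kernels we have $K_x(z)=S(x,z)/(z_1\cdots z_d)$ with $S$ positive and symmetric. This is enough for convergence, and no definiteness is needed.

**Theorem 2.1.** *Let $m=\mathrm{LN}$ or $\mathrm{BS}$. For every $d\ge1$, all bandwidths and every sample, the weights converge as $k\to\infty$. Both $\hat\alpha_k$ and $\hat f_k^{1/k}$ converge pointwise to a positive function $\hat\alpha_\infty$ with $\hat\alpha_\infty(X_i)\ge1$ for all $i$. For $m=\mathrm{LN}$, it is the function of least norm in the reproducing kernel Hilbert space of $S$ that satisfies these inequalities.*

The estimate itself therefore tends to zero where $\hat\alpha_\infty<1$ and to infinity where $\hat\alpha_\infty>1$. For the LN kernel this partition is the support estimate of the hard margin one-class support vector machine (Schölkopf et al., 2001).

We say that the iteration *oscillates* if, for all $x$ in some non-empty open set,
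$$
\liminf_{k\to\infty}\hat f_k(x)^{1/k}<1<\limsup_{k\to\infty}\hat f_k(x)^{1/k}.
$$
In that case neither the correction factors nor the weights converge.

**Theorem 2.2.** *Let $d\ge2$ and $m\in\{\mathrm{G,MG,NM,IG,B}\}$. Fix arbitrary bandwidths, with $h_2$ sufficiently small if $m=\mathrm B$.*

*(i) There is a $C^\infty$ density with compact support in $D$ for which, almost surely, the iteration oscillates for all sufficiently large $n$.*

*(ii) For every density that is positive on $D$ and every sufficiently large $n$, the iteration oscillates with positive probability.*

### 2.3. Lotka–Volterra dynamics

Theorem 2.2 follows from a stronger statement. Write $|\cdot|$ for the maximum norm. A *target* $(Q,r,v,M,\delta)$ consists of a matrix $Q\in\mathbb R^{p\times p}$ of any size, vectors $r\in\mathbb R^p$ and $v\in[0,\infty)^p$, and numbers $M,\delta>0$.

The iteration *follows* the target if there are disjoint non-empty open sets $U_1,\dots,U_p\subset D$, positive constants $c_1,\dots,c_p,\hat f_0$ and a step size $\varepsilon\in(0,\delta]$ with the following property. The aggregated weights $V_a^k:=c_a\sum_{X_i\in U_a}w_i^k$ satisfy
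$$
|V_a^0-v_a|\le\delta v_a,\qquad \big|\log\hat\alpha_k(x)+\varepsilon(r-QV^k)_a\big|\le\delta\varepsilon\tag{2.2}
$$
for all $a\le p$, all $x\in U_a$ and all $k$ such that $|V^0|,\dots,|V^k|\le M$.

By (2.1), for these $k$ we then have
$$
V_a^{k+1}=V_a^k\exp\big(\varepsilon(r-QV^k)_a+\varepsilon e_a^k\big),\qquad|e_a^k|\le\delta.\tag{2.3}
$$
Up to the error $\delta$, this is Euler's method in logarithmic coordinates for the Lotka–Volterra system $\dot V_a=V_a(r-QV)_a$, $V(0)=v$. Neither the signs of the coefficients nor the time horizon are restricted.

**Theorem 2.3.** *For every target, Theorem 2.2 holds with "oscillates" replaced by "follows the target". For $m=\mathrm B$, the bound on $h_2$ depends on the target.*

## 3. Large sample behaviour

We now fix the density and let the bandwidths shrink. Let $d\ge2$.

**Assumption 1.** There are $\beta>-1$, $\nu\in\mathbb R$ and $\lambda,\vartheta>0$ such that, with $g(t):=t^\nu\exp(-\lambda t^\vartheta)$, the ratio $f(x)/(x_1^\beta g(x_2))$ is bounded away from zero and infinity on $(0,1]\times[1,\infty)\times[1/2,3/2]^{d-2}$.

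**Assumption 2.** The bandwidths are deterministic and $h_j\asymp n^{-\gamma}$ for all $j$, where $0<\gamma<2/(2\beta+d+1)$.

Assumption 1 holds for independent Gamma or Weibull marginals, with $\beta+1$ the first shape parameter. It also holds when these marginals are joined by a copula density bounded away from zero and infinity. Assumption 2 admits the usual MBC order $n^{-2/(8+d)}$ whenever $\beta<7/2$.

**Theorem 3.1.** *Let $m=\mathrm G$ or $\mathrm{MG}$. Under Assumptions 1 and 2, the iteration follows any given target on an event whose probability tends to one as $n\to\infty$. In particular, it oscillates with probability tending to one.*

**Remark 3.2.** The theorem covers the Gamma and Weibull densities, both kernels and the bandwidth order $n^{-1/5}$ of the Monte Carlo study of Funke and Kawka (2014). The oscillation that we find is caused by a rare cluster of observations close to the boundary and far out in the tail. We do not claim that it is visible at practical sample sizes, and it says nothing against a single correction.

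## 4. Conclusion

Kernels that give the same rate after one multiplicative correction behave very differently under repetition. The LN and BS kernels always give a limiting correction factor. For the other five, two dimensions suffice to imitate any Lotka–Volterra system.

Our construction needs two coordinates, so convergence for these five kernels remains open when $d=1$. The Beta kernel with all bandwidths large and the speed of convergence in Theorem 3.1 are also open.

## 5. Appendix

The letters $c,C$ denote positive constants that may change from line to line. We write $\mathbf 1$ for a vector of ones and put $\varphi(y):=e^{-y^2/2}$.

### 5.1. The convergent kernels

*Proof of Theorem 2.1.* Put $S_{ij}=S(X_i,X_j)$ and $u_i^k=w_i^k/\prod_jX_{ij}$. One step maps $u$ to $u^+$ with $u_i^+=u_i/(Su)_i$. For $k\ge1$ we have $u_i^k\le1/S_{ii}$ and $\sum_iu_i^k\ge1/\max S_{ij}$. Hence $c\le(Su^k)_i\le C$.

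Let $J(u)=\frac12u^TSu-\mathbf 1^Tu$, $g=Su-\mathbf 1$ and $\Delta=u^+-u$, so that $\Delta_i=-u_ig_i/(Su)_i$. As in Lee and Seung (2001), symmetry and the inequality $2st\le s^2+t^2$ give $\Delta^TS\Delta\le\sum_i(Su)_i\Delta_i^2/u_i$. Therefore
$$
J(u)-J(u^+)\ge\frac12\sum_i\frac{u_ig_i^2}{(Su)_i}.
$$
Put $\xi_i=\sqrt{u_i}$ and $\Phi(\xi)=J(u)$. Then $\Phi$ is a polynomial with $\partial_i\Phi=2\xi_ig_i$, and $|\xi_i^+-\xi_i|\le C\xi_i|g_i|$. It follows that
$$
\Phi(\xi)-\Phi(\xi^+)\ge c\,|\nabla\Phi(\xi)|_2\,|\xi^+-\xi|_2,
$$
and that $\Phi(\xi^+)=\Phi(\xi)$ forces $\xi^+=\xi$. A bounded sequence with these two properties for a real analytic $\Phi$ converges (Absil et al., 2005, Theorem 3.2). Thus $u^k\to u^*\ne0$.

Consequently $\hat\alpha_k\to\hat\alpha_\infty=\sum_iu_i^*S(\cdot,X_i)>0$, and the geometric means $\hat f_k^{1/k}$ have the same limit. Passing to the limit in the recursion gives $u_i^*(\hat\alpha_\infty(X_i)-1)=0$. Also $\hat\alpha_\infty(X_i)\ge1$, since otherwise $u_i^k$ would grow geometrically.

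For the LN kernel, $S$ is Gaussian in logarithmic coordinates and hence positive definite. If $F$ lies in its Hilbert space and $F(X_i)\ge1$ for all $i$, then
$$
\langle F,\hat\alpha_\infty\rangle=\sum_iu_i^*F(X_i)\ge\sum_iu_i^*=\|\hat\alpha_\infty\|^2 .
$$
Thus $\|F\|^2\ge\|\hat\alpha_\infty\|^2+\|F-\hat\alpha_\infty\|^2$. □

### 5.2. A target that forces oscillation

We use a cycle of May and Leonard (1975). The divergence of time averages near such cycles is classical (Gaunersdorfer, 1992). We need a version that tolerates the errors in (2.3).

**Lemma 5.1.** *There is a target such that every iteration following it oscillates.*

*Proof.* Take $p=4$, $v=(0.98,0.01,0.01,0)$, $M=2$, a small absolute constant $\delta$, and
$$
r-QV=\big(1-V_1-3V_2,\ \ 1-V_2-3V_3,\ \ 1-V_3-3V_1,\ \ \tfrac{61}{60}-V_1-3V_2\big).
$$
Then $V_4^k=0$ for all $k$, and the other components are positive. Put
$$
\Sigma=V_1+V_2+V_3,\qquad \Pi=\frac{V_1V_2V_3}{\Sigma^3},\qquad q=\frac{V_1V_2+V_2V_3+V_3V_1}{\Sigma^2}\in[0,\tfrac13].
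$$
While $\Sigma\le2$, equation (2.3) and $\varepsilon\le\delta$ show that one step changes
$$
\log\Sigma\ \text{ by }\ \varepsilon\big(1-(1+q)\Sigma+O(\delta)\big),\qquad
\log\Pi\ \text{ by }\ -\varepsilon\big((1-3q)\Sigma+O(\delta)\big).
$$
So $\Sigma$ increases below $0.7$ and decreases above $1.5$. As the steps are small, it stays in $[1/2,2]$, and (2.2) holds for all $k$.

If $\Pi\le10^{-3}$, as it is initially, then some $V_a/\Sigma\le0.1$. Hence $q\le0.1\cdot0.9+0.9^2/4<0.3$, and $\log\Pi$ decreases by at least $\varepsilon/30$. By induction,
$$
V_1^kV_2^kV_3^k\le e^{-\varepsilon k/30}.\tag{5.1}
$$

Read the indices $1,2,3$ cyclically. From (2.3) we obtain:

(∗) If $V_{a+1}^k<0.1$, then $V_a^{k+1}\ge e^{\varepsilon/20}V_a^k$ when $V_a^k\le0.6$, and $V_a^{k+1}\ge1/2$ otherwise.

Suppose that $V_{a+1}^k<0.1$ for all large $k$. By (∗), eventually $V_a^k\ge1/2$, and so $V_{a-1}^k\to0$. A second use of (∗) gives $V_{a+1}^k\ge1/2$ eventually, a contradiction. Thus each of the three components is at least $0.1$ infinitely often.

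Moreover, $V_2^k$ and $V_3^k$ are simultaneously at least $0.1$ infinitely often. Otherwise, starting from a late time with $V_2^k\ge0.1$, property (∗) would keep $V_2\ge0.1$ and $V_3<0.1$ forever. By (5.1), we conclude that $V_1^k\le100e^{-\varepsilon k/30}$ infinitely often.

For $x\in U_4$, summing (2.2) with $a=4$ and comparing with (2.3) for $a=1$ gives
$$
\Big|\log\frac{\hat f_k(x)}{\hat f_0}+\log\frac{V_1^k}{V_1^0}+\frac{\varepsilon k}{60}\Big|\le2\delta\varepsilon k .
$$
Hence $k^{-1}\log\hat f_k(x)$ has lower limit at most $-(1/60-2\delta)\varepsilon$ and upper limit at least $(1/60-2\delta)\varepsilon$. □

### 5.3. Finite models

A *model matrix* has finitely many indices, each of type 0, 1 or 2. Each index $a$ has a position $y_a\in\mathbb R$, and positions within one type are distinct. Indices of type 1 carry numbers $s_a>0$, and indices of type 2 carry numbers $t_a>0$. The entries are
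$$
A_{ab}=\Lambda_{ab}\,\varphi(y_a-y_b),\qquad
\Lambda=\begin{pmatrix}1&0&0\\1&1&e^{-s_at_b}\\1&1&1\end{pmatrix},
$$
where the display gives $\Lambda_{ab}$ according to the types of $a$ and $b$. Later, the first coordinate of the data will produce $\Lambda$ and the second will produce $\varphi$.

Let $W^0,W^1,\dots$ be non-negative vectors and let $\zeta>0$. A number $\alpha>0$ is *admissible for $(a,k)$* if
$$
|\alpha-(AW^k)_a|\le\zeta(1+|W^k|_1).
$$
The sequence is a *$\zeta$-orbit from $W^*$* if, for all $a$ and $k$, we have $|W_a^0-W_a^*|\le\zeta W_a^*$ and $W_a^{k+1}=W_a^k/\alpha$ for some $\alpha$ admissible for $(a,k)$.

A *model* for a target consists of a model matrix with distinguished indices $1,\dots,p$, a non-negative vector $W^*\ne0$, and numbers $\varepsilon\in(0,\delta]$ and $\zeta>0$. We require that (2.2) hold for every $\zeta$-orbit from $W^*$, with $V_a^k=W_a^k/\varepsilon$ and with any number admissible for $(a,k)$ in place of $\hat\alpha_k(x)$.

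Let $\mathcal R$ be the set of square matrices $Q$ such that every target with matrix $Q$ has a model. It is invariant under relabelling of the indices. It is also closed under limits, because (2.2) involves only $|V^k|\le M$. We show that $\mathcal R$ contains every matrix. The first step is the usual elimination of a fast variable.

**Lemma 5.2.** *If $\tilde Q=\begin{pmatrix}Q'&q_1\\q_2^T&q_0\end{pmatrix}\in\mathcal R$ with a scalar $q_0>0$, then $Q=Q'-q_1q_2^T/q_0\in\mathcal R$.*

*Proof.* Fix a target $(Q,r,v,M,\delta)$. We may assume $\delta\le1$. Put $\theta=\delta/(2+2|q_1|)$. For large $L$, take a model for the target
$$
\big(\tilde Q,\ (r+Lq_1,\,Lq_0),\ (v,\,L-q_2^Tv/q_0),\ 2L,\ L^{-2}\big).
$$
Write $(V^k,Z^k)$ for its $p+1$ variables and put $\Delta^k=Z^k-L+q_2^TV^k/q_0$. The vector of growth rates of this target equals
$$
(r-QV^k-q_1\Delta^k,\ -q_0\Delta^k).
$$

Below, $C$ does not depend on $L$, $k$ or the orbit. We have $|\Delta^0|\le C/L\le\theta$. Suppose that $|V^j|\le M$ and $|\Delta^j|\le\theta$ for $j\le k$. For large $L$ this gives $L/2\le Z^j\le2L$, so the model bounds apply at time $k$. Since $\varepsilon\le L^{-2}$, they yield
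$$
|V^{k+1}-V^k|\le C\varepsilon,\qquad|Z^{k+1}-Z^k+\varepsilon q_0Z^k\Delta^k|\le C\varepsilon .
$$
Also $\varepsilon q_0Z^k\le1$. Therefore, for large $L$,
$$
|\Delta^{k+1}|\le(1-\varepsilon q_0L/2)\theta+C\varepsilon\le\theta .
$$
So $|\Delta^k|\le\theta$ as long as $|V^0|,\dots,|V^k|\le M$. The first $p$ indices then give a model for the original target, because $L^{-2}+|q_1|\theta\le\delta$. □

For a finite set $Y\subset\mathbb R$, the matrix $H=(\varphi(y-y'))_{y,y'\in Y}$ is positive definite. Put $\omega=H^{-1}\mathbf 1$ and $P(y)=\sum_{y'\in Y}\omega_{y'}\varphi(y-y')$, so that $P=1$ on $Y$.

**Lemma 5.3.** *Any finitely many real numbers can be approximated arbitrarily well by distinct points of a finite set $Y$ for which $\omega>0$ and $P'\neq0$ at every point of $Y$.*

*Proof.* Fix a small mesh $\mu>0$ and let $H_N=(\varphi((i-j)\mu))_{i,j\le N}$. By Poisson summation, the symbol $\sum_{j\in\mathbb Z}\varphi(j\mu)e^{\mathrm ijt}$ is positive. Hence the eigenvalues of $H_N$ are at least some $c>0$ independent of $N$.

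Put $\bar\omega=\mathbf 1/\sum_{j\in\mathbb Z}\varphi(j\mu)$ and $e=\mathbf 1-H_N\bar\omega$. The entries of $e$ are Gaussian tail sums, so $|e|_2$ is bounded in $N$. Let $\omega^N$ minimize $\frac12u^TH_Nu-\mathbf 1^Tu$ over $u\ge0$. Comparison with $\bar\omega$ gives
$$
\tfrac c2|\omega^N-\bar\omega|_2^2\le e^T(\omega^N-\bar\omega).
$$
Thus $|\omega^N-\bar\omega|_2$ is bounded in $N$, and so is the number of zero entries of $\omega^N$. Its support therefore contains arbitrarily long runs of consecutive grid points. On the support we have $H_N\omega^N=\mathbf 1$. A translate of the support is then a set $Y$ with $\omega>0$, at least two points, and the required approximation property.

It remains to make the derivatives non-zero. The value of $P'$ at the $j$-th point is an analytic function of the ordered points of $Y$, which range over a connected open set. Let one adjacent gap equal $1$ and let all other gaps tend to infinity. Then its modulus tends to $\varphi(1)/(1+\varphi(1))$, so the function is not identically zero. A generic small perturbation of $Y$ therefore makes all these derivatives non-zero and keeps $\omega>0$. □

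**Lemma 5.4.** *For all $y_1,\dots,y_q\in\mathbb R$, not necessarily distinct, and all $s_a,t_a>0$, the matrix with entries $\varphi(y_a-y_b)(1-e^{-s_at_b})$ lies in $\mathcal R$.*

*Proof.* Since $\mathcal R$ is closed, we may assume that the $y_a$ are distinct points of a set $Y$ as in Lemma 5.3. Let $E_{ab}=\varphi(y_a-y_b)$ and $E'_{ab}=E_{ab}e^{-s_at_b}$. It suffices to show that
$$
Q=\begin{pmatrix}E&E'\\E&E\end{pmatrix}\in\mathcal R .
$$
Indeed, $E$ is positive definite, so Lemma 5.2 eliminates the last $q$ indices one at a time and leaves $E-E'$.

Fix a target with this $Q$. Place indices of type 0 at the points of $Y$. For $a\le q$, add an index $a$ of type 1 carrying $s_a$ and an index $q+a$ of type 2 carrying $t_a$. Since $P'(y_a)\ne0$, for small $\varepsilon$ we can place these two indices at points where $P$ equals $1-\varepsilon r_a$ and $1-\varepsilon r_{q+a}$, respectively, and which tend to $y_a$ as $\varepsilon\to0$. With the type 0 indices listed first, the model matrix is
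$$
A=\begin{pmatrix}H&0\\R_\varepsilon&Q_\varepsilon\end{pmatrix},\qquad R_\varepsilon\omega=\mathbf 1-\varepsilon r,\qquad Q_\varepsilon\to Q .
$$
Take $W^*=(\omega,\varepsilon v)$ and $\zeta=\varepsilon^2$, and write an orbit as $W^k=(Z^k,\varepsilon V^k)$.

The map $T(Z)_i=Z_i/(HZ)_i$ fixes $\omega$ and has derivative $I-\operatorname{diag}(\omega)H$ there. The matrix $\operatorname{diag}(\omega)H$ is similar both to a positive definite matrix and to the stochastic matrix $H\operatorname{diag}(\omega)$. Its eigenvalues thus lie in $(0,1]$, and $T$ is a contraction near $\omega$ in a suitable norm.

While $Z^k$ is in this neighbourhood and $|V^k|\le M$, we have $Z^{k+1}=T(Z^k)+O(\varepsilon^2)$. By induction, $Z^k=\omega+O(\varepsilon^2)$ as long as $|V^0|,\dots,|V^k|\le M$, uniformly in $k$ and in the orbit. For $a\le2q$, every number admissible for $(a,k)$ therefore equals
$$
1-\varepsilon(r-Q_\varepsilon V^k)_a+O(\varepsilon^2).
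$$
Taking logarithms gives (2.2) for small $\varepsilon$. □

**Lemma 5.5.** *Every real square matrix lies in $\mathcal R$.*

*Proof.* Choose a basis $e_1,\dots,e_p$ of unit vectors of $\mathbb R^p$ with $\langle e_a,e_b\rangle=E_{ab}:=\varphi(a-b)$, and put $P_a=e_ae_a^T$. Fix $a_1,\dots,a_q\in\{1,\dots,p\}$ and $\theta_1,\dots,\theta_q\in(0,1)$. Apply Lemma 5.4 with

- main indices $a=1,\dots,p$, having $(y,s,t)=(a,\ R^{q+1},\ 1)$;
- auxiliary indices $l=1,\dots,q$, having $(y,s,t)=(a_l,\ -R^l\log(1-\theta_l),\ R^{-l})$.

Let $R\to\infty$. The factor $1-e^{-st}$ tends to $1$ whenever a main index is involved. In auxiliary row $l$ and column $l'$ it tends to $1$, $\theta_l$ or $0$ according as $l>l'$, $l=l'$ or $l<l'$. The limit matrix lies in $\mathcal R$.

Eliminate $l=1,\dots,q$ in this order by Lemma 5.2. Since the auxiliary block is lower triangular, the remaining auxiliary columns do not change, and the pivots are $\theta_l>0$. Main column $b$ consists of inner products with a single vector, initially $e_b$. Step $l$ multiplies this vector by $I-P_{a_l}/\theta_l$. Consequently
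$$
(\langle e_a,\Psi e_b\rangle)_{a,b\le p}\in\mathcal R,\qquad \Psi=(I-P_{a_q}/\theta_q)\cdots(I-P_{a_1}/\theta_1).
$$
It remains to show that these products are dense in $\mathbb R^{p\times p}$.

The factors are the matrices $D_a(\mu)=I+(\mu-1)P_a$ with $\mu<0$. Since $D_a(\mu)D_a(\mu')=D_a(\mu\mu')$, the products form a group, which contains $D_a(e^t)=\exp(tP_a)$. Its closure in $GL_p(\mathbb R)$ is a Lie group whose Lie algebra contains every $P_a$. For $a\ne b$,
$$
[P_a,P_b]=E_{ab}(e_ae_b^T-e_be_a^T),\qquad
[P_a,\ e_ae_b^T-e_be_a^T]=e_ae_b^T+e_be_a^T-2E_{ab}P_a .
$$
As $E_{ab}\ne0$, the Lie algebra contains every $e_ae_b^T$ and hence every matrix. So the closure contains all matrices with positive determinant. It also contains $D_1(-1)$, which has determinant $-1$. It therefore equals $GL_p(\mathbb R)$, which is dense. □

### 5.4. From models to samples

Fix a target and, by Lemma 5.5, a model $(A,W^*,\varepsilon,\zeta)$ for it. Suppose there are disjoint non-empty open sets $U_a\subset D$, one for each index of $A$, with union $U$, and constants $\kappa_a,\hat f_0>0$ such that:

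- **(a)** $|\kappa_bK_x(z)-A_{ab}|\le\zeta$ for all $x\in U_a$ and $z\in U_b$;
- **(b)** the numbers $W_b^k:=\kappa_b^{-1}\sum_{X_i\in U_b}w_i^k$ satisfy $|W_b^0-W_b^*|\le\zeta W_b^*$;
- **(c)** $\sum_{X_i\notin U}K_x(X_i)w_i^k\le\zeta$ for all $x\in U$ and $k\ge0$.

By (a) and (c), $\hat\alpha_k(x)$ is admissible for $(a,k)$ whenever $x\in U_a$. Either $W_a^k$ vanishes for all $k$, or $W_a^k/W_a^{k+1}$ is a weighted harmonic mean of such values and hence admissible. So $W^k$ is a $\zeta$-orbit from $W^*$, and the iteration follows the target with $c_a=1/(\varepsilon\kappa_a)$.

To obtain (a) we use two limits of the kernels. First, for fixed $h$, the formulas of Table 1 give
$$
K_{m,h,x}(z)=\psi(z)e^{-\eta(x)\tau(z)}(1+o(1))\tag{5.2}
$$
as $x$ and $z$ tend jointly, at any relative speed, to the endpoint in Table 2. Second, as $h\to0$,
$$
\sigma\sqrt{2\pi h}\;K_{m,h,x_0+\sigma\sqrt hy}\big(x_0+\sigma\sqrt hy'\big)\to\varphi(y-y')\tag{5.3}
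$$
locally uniformly in $(y,y')$. This is immediate for IG and follows from Stirling's formula for the other kernels.

**Table 2.** The quantities in (5.2) and (5.3).

| $m$ | endpoint | $\psi(z)$ | $\eta(x)$ | $\tau(z)$ | $x_0$ | $\sigma^2$ |
|---|---|---|---|---|---|---|
| G | $0$ | $1/h$ | $x/h$ | $-\log z$ | $1$ | $1$ |
| MG | $0$ | $1/h$ | $x^2/(4h^2)$ | $-\log z$ | $1$ | $1$ |
| NM | $0$ | $2/(\pi h)$ | $x^2/(4h^2)$ | $-\log z$ | $1$ | $1/2$ |
| IG | $\infty$ | $(2\pi hz^3)^{-1/2}$ | $1/(2hx^2)$ | $z$ | $1$ | $1$ |
| B | $0$ | $1+1/h$ | $x/h$ | $-\log z$ | $1/2$ | $1/4$ |

In every case $\eta\to0$, $\tau\to\infty$ and $\chi:=\eta\tau\to0$ at the endpoint. Assign to all indices of type 0 one point $\xi_a=\xi$ near the endpoint. For type 1 define $\xi_a$ by $\eta(\xi_a)=\mu s_a$, and for type 2 by $\tau(\xi_a)=t_a/\mu$. According to the types of $a$ and $b$, the product $\eta(\xi_a)\tau(\xi_b)$ equals
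$$
\begin{pmatrix}
\chi(\xi)&\eta(\xi)\tau(\xi_b)&\eta(\xi)\tau(\xi_b)\\
\eta(\xi_a)\tau(\xi)&\chi(\xi_b)s_a/s_b&s_at_b\\
\eta(\xi_a)\tau(\xi)&\chi(\xi_a)\chi(\xi_b)/(t_as_b)&\chi(\xi_a)t_b/t_a
\end{pmatrix}.
$$
Let first $\mu\to0$, and then let $\xi$ tend to the endpoint. Points of different types are eventually distinct, and (5.2) gives
$$
K_{m,h,\xi_a}(\xi_b)/\psi(\xi_b)\to\Lambda_{ab}.\tag{5.4}
$$

*Proof of Theorems 2.2 and 2.3.* By Lemma 5.1 it suffices to prove Theorem 2.3. Consider the distinct points
$$
\big(\xi_a,\ x_0+\sigma\sqrt{h_2}\,y_a,\ \tfrac12,\dots,\tfrac12\big),
$$
with $\xi_a$ chosen as in (5.4) for $h=h_1$. If $h_2$ is small, then (5.3), (5.4) and continuity give (a) for small balls $U_a$ around these points, with
$$
\kappa_b=\frac{\sigma\sqrt{2\pi h_2}}{\psi(\xi_b)\prod_{j\ge3}K_{m,h_j,1/2}(1/2)} .
$$

For G, MG and NM we have $K_{m,sh,sx}(sz)=K_{m,h,x}(z)/s$ for all $s>0$. For IG the same identity holds with $h/s$ in place of $sh$. Rescaling the second coordinate therefore gives (a) for every $h_2$ when $m\ne\mathrm B$.

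Put $\hat f_0=1/\sum_b\kappa_bW_b^*$ and $\pi_b=\hat f_0\kappa_bW_b^*$. Condition (b) says that the proportion of observations in $U_b$ is within $\zeta\pi_b$ of $\pi_b$. Condition (c) holds if all observations lie in $U$.

For (i), take a smooth density with compact support in $U$ and mass $\pi_b$ in $U_b$, and apply the strong law of large numbers. For (ii), suitable integer counts exist for every large $n$, and they occur with positive probability. □

*Proof of Theorem 3.1.* We look for the model in many disjoint windows along the boundary.

*Step 1: windows.* By Assumption 2, the quantity $nh_1^{1+\beta}(h_2\cdots h_d)^{1/2}$ grows like a positive power of $n$. For large $n$ we can therefore choose $T_n\ge1$ with
$$
nh_1^{1+\beta}(h_2\cdots h_d)^{1/2}\,T_n^{1/2}g(T_n)=1 .\tag{5.5}
$$
Then $T_n\to\infty$ and $T_n=O((\log n)^{1/\vartheta})$. Fix an integer $L$, and put $\ell_n=n^{-\gamma/4}$ and $T_{n,l}=T_n+2l\ell_n$. The windows
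$$
D_l=(0,1)\times(T_{n,l}-\ell_n,\,T_{n,l}+\ell_n)\times(\tfrac12,\tfrac32)^{d-2},\qquad l=1,\dots,L,
$$
are disjoint. For window $l$ use the coordinates and the constant
$$
u(z)=\Big(\frac{z_1}{h_1},\frac{z_2-T_{n,l}}{\sqrt{h_2T_{n,l}}},\frac{z_3-1}{\sqrt{h_3}},\dots,\frac{z_d-1}{\sqrt{h_d}}\Big),\qquad
\kappa=(2\pi)^{\frac{d-1}2}h_1\sqrt{T_{n,l}h_2\cdots h_d}.
$$
All bounds below hold for large $n$, with constants independent of $n$, $l$ and $L$.

*Step 2: conditions (a) and (b).* By scaling and (5.3),
$$
\kappa K_x(z)\to K_{m,1,u_1(x)}(u_1(z))\prod_{j\ge2}\varphi\big(u_j(x)-u_j(z)\big)
$$
locally uniformly in the new coordinates. Use (5.4) with $h=1$, where $\psi=1$. It provides fixed disjoint balls in $(0,1)\times\mathbb R^{d-1}$, centred at $(\xi_a,y_a,0,\dots,0)$, whose preimages $U_a$ satisfy (a) with $\kappa_b=\kappa$.

Choose integers $N\ge1$ and $n_b\ge0$ with $|n_b/N-W_b^*|\le\zeta W_b^*$, and let $\hat f_0=N/(n\kappa)$. Then $w_i^0=\kappa/N$, and (b) holds if each $U_b$ contains exactly $n_b$ observations.

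*Step 3: condition (c).* A log-concave density with mean zero and variance one is bounded by $Ce^{-c|t|}$ with universal constants. For $x\in U$, each factor of $K_x$, expressed as a density in $u_j$, is log-concave. Its mean is bounded, and its variance is bounded away from zero and infinity. Hence $\kappa K_x(z)\le Ce^{-c|u(z)|_1}$ for all $z\in D$.

Stirling's formula gives $K_{m,h,t}(t)\ge c\,(h(t+h))^{-1/2}$ for all $t,h>0$. Together with (2.1), this yields
$$
w_i^k\le C\kappa\,(1+|u(X_i)|_1)^{d/2}\qquad\text{for all }k\ge0 .
$$
So there are constants $c_0,\zeta_0>0$ such that (c) holds whenever
$$
\sum_{X_i\notin U}e^{-c_0|u(X_i)|_1}\le2\zeta_0 .\tag{5.6}
$$
Outside $D_l$ we have $|u|_1\ge n^{\gamma/5}$. Observations there contribute at most $n\exp(-c_0n^{\gamma/5})\le\zeta_0$ to this sum.

*Step 4: some window succeeds.* The union of the windows has probability $\pi_n\le CL\ell_n\to0$. The total variation distance between the Binomial$(n,\pi_n)$ and Poisson$(n\pi_n)$ laws is at most $\pi_n$ (Barbour and Hall, 1984). With an error $o(1)$, we may thus replace the observations in the windows by a Poisson process of intensity $nf$.

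On the windows, $g(z_2)/g(T_n)\to1$ uniformly, because $(\log g)'$ is bounded there by a power of $\log n$. By Assumption 1 and (5.5), the intensity in the coordinates $u$ therefore lies between $cu_1^\beta$ and $Cu_1^\beta$ on each window.

Choose a fixed $R$ so large that $\{|u|_1\le R\}$ contains the balls, and that the expected contribution to (5.6) from $D_l\cap\{|u|_1>R\}$ is at most $\zeta_0/2$. By Markov's inequality, this contribution is at most $\zeta_0$ with probability at least $1/2$. Independently of this, with probability bounded away from zero, the region $\{|u|_1\le R\}$ contains exactly $n_b$ points in each $U_b$ and no other point.

Thus each window produces (a), (b) and (c) with probability at least a constant $p_0>0$. The events just described are independent for different windows. The lower limit of the probability that one of them occurs is at least $1-(1-p_0)^L$. Since $L$ is arbitrary, the first assertion follows. Lemma 5.1 gives the second. □
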